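\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}
\title{Kernel matrices beyond the perturbative regime:\\ Bulk universality on closed manifolds}
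\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian and heat kernel matrices built from $n$ uniform observations on an arbitrary closed manifold of fixed dimension $d\ge2$. For all time parameters $n^{-2/d+\eps}\le t\le n^{-2/(d+1)-\eps}$, we prove that the local eigenvalue statistics at each point of $(0,1)$ are those of the Gaussian orthogonal ensemble. The eigenvalues follow Weyl's law almost down to their spacing, and the eigenvectors are completely delocalized. On the sphere, this range starts where the relative rank condition of spectral perturbation theory ends. Neither of its two exponents can be improved in the theorem.
\end{abstract}

\section{Introduction}

The spectrum of a kernel matrix is the basic object of kernel principal component analysis \cite{SSM98} and, after normalization, of manifold learning methods such as Diffusion Maps \cite{CL06}. Since the work of Koltchinskii and Gin\'e \cite{KG00}, it has mostly been analyzed by treating the matrix as a perturbation of an integral operator. Stankewitz and Wahl \cite{SW26} recently developed this approach for large multiplicities and unbounded eigenfunctions. Under a relative rank condition, they show that each population eigenspace is approximated by a block of empirical eigenvectors.

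Their leading example is the heat kernel at time $t$ on the $d$-dimensional sphere, for which they ask when spectral convergence holds. For eigenvalues bounded away from $0$ and $1$, their condition reads $nt^{(d+1)/2}\gg1$, up to logarithms. A kernel neighborhood, however, contains many observations as soon as $nt^{d/2}\gg1$. This leaves a polynomial range of bandwidths in which the sampling noise exceeds the spectral gaps.

This paper describes the spectrum in that range, on every closed manifold of dimension at least two. The fine structure of the population spectrum disappears and is replaced by that of the Gaussian orthogonal ensemble (GOE), although the matrix depends on only $dn$ random parameters.

In physics, kernel matrices in fixed dimension are called Euclidean random matrices \cite{MPZ99}. Their global eigenvalue distribution is studied in \cite{Bor08}, and \cite{SD26} is a recent numerical study of eigenvectors. We are not aware of an earlier proof of GOE statistics for such matrices. The local laws for dependent data in \cite{FMPW26,MM26} require a concentration of quadratic forms that fails here. The closest result is due to Yang and Yin \cite{YY26}. They prove delocalization and GOE statistics for the Anderson model on the discrete torus in dimension $d\ge3$ at polynomially weak disorder. We reduce the kernel matrix to an operator of a similar type, and our argument covers curved spaces and dimension two.

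Section \ref{s:main} states the main result, and Section \ref{s:ex} discusses two examples. Section \ref{s:prob} proves the probabilistic estimates, and Section \ref{s:univ} derives universality from them. Section \ref{s:det} contains the geometric estimates, and Section \ref{s:end} completes the proof.

\section{Spectral statistics of kernel matrices}\label{s:main}

\subsection{Problem setup}

Let $\cM$ be a closed connected Riemannian manifold of dimension $d\ge2$ and volume one, with geodesic distance $\rho$ and Laplace--Beltrami operator $\Delta\ge0$.

\begin{assumption}[Data setting]\label{a:data}
$X_1,\dots,X_n$ are independent and uniformly distributed on $\cM$.
\end{assumption}

\begin{assumption}[Kernel function]\label{a:ker}
The kernels $k_t$, $0<t\le1$, are symmetric and positive semidefinite. For some $C_0$, they are Lipschitz with constant $C_0t^{-C_0}$ and satisfy
\begin{equation}\label{e:ker}
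\big|k_t(x,y)-(4\pi t)^{-d/2}e^{-\rho(x,y)^2/(4t)}\big|\le C_0t^{1-d/2}\big(1+\rho(x,y)^2/t\big)^{-d}.
\end{equation}
\end{assumption}

\begin{assumption}[Bandwidth]\label{a:band}
For some fixed $\eps_0>0$, the parameter $t=t_n$ satisfies
\[
n^{-2/d+\eps_0}\le t\le n^{-2/(d+1)-\eps_0}.
\]
\end{assumption}

The heat kernel satisfies Assumption \ref{a:ker} by the Minakshisundaram--Pleijel expansion \cite[Chapter VI]{Cha84}. Let $\widehat\lambda_j$ and $\widehat v_j$ be the eigenvalues and unit eigenvectors of
\[
K=\big(n^{-1}k_t(X_i,X_j)\big)_{i,j\le n}.
\]
Let $\lambda_l$ and $\phi_l$ be the eigenvalues and orthonormal eigenfunctions of the integral operator with kernel $k_t$. Weyl's law suggests the eigenvalue density
\[
W_t(\lambda)=\frac{(\log(1/\lambda))^{d/2-1}}{(4\pi t)^{d/2}\,\Gamma(d/2)\,\lambda},\qquad 0<\lambda<1.
\]
We fix a compact interval $I_0\subset(0,1)$.

\subsection{The kernel trick}\label{s:trick}

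We first make the state space finite. Let $\cX$ be the set of Voronoi cells of a maximal $n^{-C}$-separated subset of $\cM$, and let $[x]$ be the center of the cell of $x$. For large $C$, the kernel
\[
k'(x,y)=k_t([x],[y])+n^{-4}\mathbf 1_{[x]=[y]}
\]
is within $2n^{-4}$ of $k_t$. Hence it satisfies \eqref{e:ker} with a larger constant, and its kernel matrix $K'$ satisfies $\|K-K'\|\le2n^{-4}$. Its integral operator $\Sigma$ is invertible on functions that are constant on cells, and the inverse has polynomially bounded norm. We identify $X_i$ with its cell.

For $\lambda\in I_0$, set
\begin{equation}\label{e:par}
\kappa=\frac{\pi\lambda W_t(\lambda)}n,\qquad N=n\kappa^2,\qquad \ell=\frac{\sqrt t}\kappa .
\end{equation}
Assumption \ref{a:band} gives $\kappa,\ell\le Cn^{-\eps_0}$ and $n^{1/3}\le N\le n$ for large $n$. One may think of $N\asymp(nt^d)^{-1}$ as the number of eigenfunctions mixed by the sampling noise, and of $\ell$ as a mean free path.

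Equip $\cX$ with the measure $\nu=N\cdot\mathrm{vol}$. Unless stated otherwise, integrals and norms $\|\cdot\|_p$ refer to $\nu$, and $\|\cdot\|$ is the operator norm on $L^2(\nu)$. Put $e_x=\mathbf 1_x/\nu(\{x\})$. An operator $B$ has columns $B_x=Be_x$ and kernel $B_{xy}=\ip{e_x,Be_y}$. The operators $B\circ B'$ and $fg^\top$ have kernels $B_{xy}B'_{xy}$ and $f(x)g(y)$. Functions are identified with multiplication operators, and $\Pi$ is the projection onto $1^\perp$.

The sampling operator $Sf=(\kappa f(X_i))_{i\le n}$ satisfies $K'=S\Sigma S^*$. Thus $\lambda$ is an eigenvalue of $K'$ exactly when zero is an eigenvalue of
\begin{equation}\label{e:H}
H=\kappa^{-1}(S^*S-\lambda\Sigma^{-1})=D+\sum_{i=1}^n\xi_i,\qquad \xi_i=\kappa\big(e_{X_i}e_{X_i}^\top-N^{-1}\big),
\end{equation}
where $D=\kappa^{-1}(1-\lambda\Sigma^{-1})$. The $\xi_i$ are centered because $\int e_xe_x^\top d\nu$ is the identity.

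\subsection{Main result}

Let $\mathrm{Sine}_1$ denote the bulk limit of the GOE eigenvalue process, normalized to have intensity one.

\begin{theorem}[Bulk universality for kernel matrices]\label{t:main}
Suppose that Assumptions \ref{a:data}--\ref{a:band} hold.
\begin{itemize}
\item[(i)] For every sequence $\lambda=\lambda^{(n)}\in I_0$, the points $W_t(\lambda)(\widehat\lambda_j-\lambda)$, $j\le n$, converge in distribution, as a point process, to $\mathrm{Sine}_1$.
\end{itemize}
Moreover, for all $\delta,\gamma>0$ and large $n$, the following hold with probability at least $1-n^{-\gamma}$.
\begin{itemize}
\item[(ii)] Every interval $I\subset I_0$ of length at least $n^\delta t^{d/2}$ contains $(1+o(1))\int_IW_t$ eigenvalues of $K$.
\item[(iii)] Whenever $\widehat\lambda_j\in I_0$ and $\lambda_l\in I_0$,
\[
\max_i\widehat v_j(i)^2\le n^{-1+\delta},\qquad \Big(\frac1{\sqrt n}\sum_{i=1}^n\widehat v_j(i)\phi_l(X_i)\Big)^2\le n^{1+\delta}t^d .
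\]
\end{itemize}
\end{theorem}

There is no averaging over $\lambda$, and no assumption on symmetry, multiplicities or the geodesic flow.

The proof has a deterministic and a probabilistic step, which are linked by the following definition. For a complex symmetric operator $B$, define the graph Laplacian $L(B)$ by
\[
\ip{f,L(B)f}=\frac12\iint|B_{xy}|^2(f(x)-f(y))^2=\frac12\|[B,f]\|_{\HS}^2,\qquad f\text{ real}.
\]

\begin{definition}[Admissibility]\label{d:adm}
Let $(\cX,\nu)$ be a finite set with a measure of mass $N\to\infty$, let $D$ be real symmetric on $L^2(\nu)$, and let $\kappa=\sqrt{N/n}$. These data are \emph{admissible} if there are constants $C$ and $\eps\in(0,1)$ such that
\[
\nu(\{x\})\ge N^{-C},\quad \|D\|\le N^C,\quad N^{-C}\le\kappa\le N^{-\eps},\quad \big((|D|+1)^{-1}\big)_{xx}\le C\log N,
\]
and if there is a number $m$ with $|m|\le C$ and $\Im m=1$ for which the following holds. For all $\zeta$ with $|\zeta|\le|m|+2$ and $\Im\zeta\ge1/2$, the resolvent $M=(D-\zeta)^{-1}$ satisfies:
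\begin{itemize}
\item[(a)] $|M_{xy}|\le C$ and $|M_{xx}-m|\le N^{-\eps}$ for all $x,y$;
\item[(b)] $\|M\circ M\|\le1/2$;
\item[(c)] $L(M)$ is invertible on $1^\perp$, and $\ip{h,L(M)^{-1}h}\le C\|h\|_2^2+N^{-\eps}\|h\|_1^2$ for $h\perp1$;
\item[(d)] each section of $\cN=\{(x,y):|M_{xy}|>N^{-\eps}\}$ has measure at most $N^{-\eps}$, and $\iint_\cN(f(x)-f(y))^2\le N^{-\eps}\ip{f,L(M)f}$ for all real $f$.
\end{itemize}
\end{definition}

Condition (a) is a local Weyl law. Condition (c) says that the network with conductances $|M_{xy}|^2$ has small resistance.

\begin{proposition}[Deterministic bounds]\label{p:det}
Under Assumptions \ref{a:ker} and \ref{a:band}, the data of Section \ref{s:trick} are admissible, uniformly in $\lambda\in I_0$.
\end{proposition}

\begin{theorem}[Universality for admissible operators]\label{t:univ}
For admissible data, let $H=D+\sum_{i\le n}\xi_i$, where the $X_i$ are independent with law $\nu/N$. Then the eigenvalue process of $NH/\pi$ converges in distribution to $\mathrm{Sine}_1$.
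\end{theorem}

To prove Theorem \ref{t:univ}, we show that products of eigenvectors with nearby eigenvalues are almost orthogonal. As a result, the last few observations act on these eigenvectors like an independent GOE matrix.

\section{Two examples}\label{s:ex}

\subsection{Example 1: The heat kernel on the sphere}

On the sphere, the distinct eigenvalues $\mu_r\in I_0$ of the heat operator have index $r\asymp t^{-1/2}$, multiplicity $m_r\asymp r^{d-1}$ and spacing of order $1/r$. Summing Theorem \ref{t:main}(iii) over an eigenspace gives the following.

\begin{corollary}[Loss of the eigenspaces]
Under Assumptions \ref{a:data} and \ref{a:band}, for small $\delta>0$ and with probability at least $1-n^{-\gamma}$, all $\widehat\lambda_j,\mu_r\in I_0$ satisfy
\[
\sum_{l:\lambda_l=\mu_r}\Big(\frac1{\sqrt n}\sum_{i=1}^n\widehat v_j(i)\phi_l(X_i)\Big)^2\le Cn^{1+\delta}t^{(d+1)/2}\to0 .
\]
\end{corollary}

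Suppose instead that $n^{-2/(d+1)+\eps_0}\le t\le n^{-\eps_0}$. By \cite[Lemmas 3.3 and 3.4]{SW26}, the relative rank condition then holds, since $r^{d+1}\log^2n=o(n)$. By \cite[Theorem 2.6]{SW26}, the eigenspaces are recovered, and the eigenvalues of block $r$ are within $o(1/r)$ of $\mu_r$ in root mean square. The middle thirds of the gaps thus contain a vanishing fraction of the eigenvalues, and Theorem \ref{t:main}(ii) fails. It also fails if $nt^{d/2}\to0$, because then $\int_{I_0}W_t\gg n$. Both exponents in Assumption \ref{a:band} are therefore sharp for part (ii).

\subsection{Example 2: The Gaussian kernel on a submanifold}

\begin{corollary}
If $\cM$ is isometrically embedded in $\mathbb R^p$, then Theorem \ref{t:main} applies to the kernel $k_t(x,y)=(4\pi t)^{-d/2}\exp(-|x-y|^2/(4t))$.
\end{corollary}

\begin{proof}
We have $|x-y|\ge c\rho$ and $0\le\rho^2-|x-y|^2\le C\rho^4$. So the left-hand side of \eqref{e:ker} is at most $Ct^{-1-d/2}\rho^4e^{-c\rho^2/t}$. The other parts of Assumption \ref{a:ker} are clear.
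\end{proof}

\section{Proofs of the probabilistic estimates}\label{s:prob}

\subsection{Notation and the flow}

In this section and the next, the data are admissible. An event holds \emph{with high probability} if, for each $\gamma$, its probability is eventually at least $1-N^{-\gamma}$. We write $X\prec Y$ if, for each $\alpha>0$, $|X|\le N^\alpha Y$ with high probability.

We add the observations one at a time. Take a Poisson process on $[0,1]\times\cX$ with intensity $\kappa^{-2}ds\,d\nu$, and set
\[
V_s=\kappa\sum_{\text{points }(u,w),\ u\le s}e_we_w^\top-\frac s\kappa,\qquad H_s=D+V_s.
\]
If $sn$ is an integer, there are exactly $sn$ points up to time $s$ with probability at least $c/\sqrt n$. Given this event, $V_s$ has the law of $\sum_{i\le sn}\xi_i$. All high probability bounds therefore transfer to fixed sample sizes.

For a function $X$ of $(s,H_s)$, let $\nabla_wX$ be its jump when a point arrives at $w$, and $\dot X$ its derivative between jumps. Its drift is $\cG X=\dot X+\kappa^{-2}\int\nabla_wX\,d\nu(w)$, and $X_s-X_0-\int_0^s\cG X$ is its martingale part. For smooth $\Xi$,
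\begin{equation}\label{e:ito}
\cG\,\Xi(X)=\Xi'(X)\cG X+\kappa^{-2}\int\big(\Xi(X+\nabla_wX)-\Xi(X)-\Xi'(X)\nabla_wX\big)\,d\nu(w).
\end{equation}

We use the matrix Freedman inequality \cite{Tro11,BGM18} in the following form. Suppose that a matrix martingale of dimension at most $N^C$ starts at zero, has jumps of norm at most $B$, and has left and right predictable quadratic variations of norm at most $v$. Then the supremum of its norm is $\prec\sqrt v+B$. In particular, writing $\|V\|_A=\|A^{1/2}VA^{1/2}\|$, we have for deterministic $A\ge0$
\begin{equation}\label{e:rel}
\|V_s\|_A\prec\big(s\|A\|\max_xA_{xx}\big)^{1/2}+\kappa\max_xA_{xx}.
\end{equation}

Given a final time $s_*$ and $z$ with $\Im z>0$, let
\[
z_s=z+(s_*-s)m,\qquad G=(H_s-z_s)^{-1},\qquad g(x)=G_{xx}.
\]
Then $\dot G=(\kappa^{-1}-m)G^2$, and the Sherman--Morrison formula gives
\begin{equation}\label{e:flow}
\nabla_wG=-\kappa_wG_wG_w^\top,\quad \kappa_w=\frac\kappa{1+\kappa g(w)},\qquad \cG G=GbG,\quad b=\frac g{1+\kappa g}-m.
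\end{equation}
We often use the Ward identity $\overline GG=\Im G/\Im z_s$.

\subsection{The local law}

Set $\Psi(\eta)=(N\eta)^{-1/2}+N^{-\eps/2}$. Let $\cU$ consist of all $e_x$ and one deterministic real vector $\varphi$ with $\|\varphi\|_2\le1$.

\begin{proposition}[Local law]\label{p:local}
Let $\delta>0$, $s_*\in[3/4,1]$, $G=(H_{s_*}-z)^{-1}$ and $F=\Im G$. Simultaneously for $|\Re z|\le1$ and $N^{-1+\delta}\le\eta=\Im z\le1$,
\[
\max_x|G_{xx}-m|\prec\Psi(\eta),\qquad \|\Pi(F\circ F)\Pi\|\prec\frac{\Psi(\eta)^{1/3}}\eta+N^{1-\eps},\qquad \max_x\big((|H_{s_*}|+\eta)^{-1}\big)_{xx}\prec1,
\]
and with high probability $|\ip{a,Ga'}|\le C$ for all $a,a'\in\cU$.
\end{proposition}

Following a resolvent along characteristics is the method of \cite{SvW19,DY24}. The fourth moments of its columns play a key role in \cite{BDH25}. The idea of tracking the inverse of $L(G)$ comes from \cite{OAI26}, and we learned it from \cite[Section 1.2]{YY26}.

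\begin{proof}
By Lipschitz continuity and a union bound, we may fix $z$. In this proof, $\eta=\Im z_s$, $\Psi=\Psi(\eta)$ and $G$ depend on $s$, with $\dot\eta=-1$ and initial value $M=(D-z_0)^{-1}$. Define
\[
T=G\circ\overline G,\qquad T^+=G\circ G,\qquad L=L(G)=(T1)-T,\qquad \Omega=(\eta^2L)^{-1}\ \text{on }1^\perp .
\]
Their deterministic approximations are
\[
\widetilde T_s=T_0^+(1-sT_0^+)^{-1},\qquad \widetilde\Omega_s=\Omega_0+\eta_s^{-1}-\eta_0^{-1}.
\]
By (b), $\|\widetilde T\|\le1$. Since $\|L(M)\|\le C$, we have $\Omega_0\ge c$ and $\widetilde\Omega\asymp\Omega_0+\eta^{-1}$.

Fix $\alpha>0$ so small that $N^{100\alpha}\Psi\le1$ at all times, and put $\vartheta=N^{2\alpha}\Psi$. We stop the flow when one of the following bounds first fails:
\begin{equation}\label{e:boot}
\begin{gathered}
\pm(\Omega-\widetilde\Omega)\le\Psi^{1/3}\widetilde\Omega,\qquad \|T^+-\widetilde T\|\le\Psi^{1/3}/\eta,\\
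\max_{a\in\cU}\eta\|Ga\|_4^4\le N^{2\alpha}\Psi^2,\qquad \max_{a,a'\in\cU}|\ip{a,(G-M)a'}|\le\vartheta .
\end{gathered}
\end{equation}
They hold initially because $\|Ma\|_4^4\le CN^{-\eps}$. For $a=e_x$, this follows from (a), (d) and Ward's identity. For $a=\varphi$, split the kernel of $M$ according to $\cN$. The two parts have $L^2\to L^2$ norms at most $CN^{-\eps}$ and $C$, and entries at most $C$ and $N^{-\eps}$. Ward's identity and interpolation give $\|M\|_{2\to4}^2\le C\|M\|_{4/3\to4}\le CN^{-\eps/2}$.

We show that, with high probability, all four bounds improve up to and including the stopping time. By right continuity, the flow is then never stopped. It suffices to prove bounds on $[0,s_1]$ in terms of the deterministic quantities at $s_1$, for $O(\log N)$ times $s_1$ between which $\eta$ at most halves.

\emph{Consequences of \eqref{e:boot}.} We have $|\ip{a,Ga'}|\le C$, $\|b\|_\infty\le C\vartheta$, $\|Ga\|_2^2\le C/\eta$ and $T1=(1+O(\vartheta))/\eta$. Interpolation gives $\|G\|_{2\to4}\le C\eta^{-3/4}$, so that
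\begin{equation}\label{e:gain}
\|G_w\cdot Gh\|_2^2\le\|G_w\|_4^2\|Gh\|_4^2\le C\vartheta\eta^{-2}\|h\|_2^2 .
\end{equation}
The same holds with $\overline Gh$ in place of $Gh$. The bound on $\Omega$ and (c) give
\begin{equation}\label{e:res}
L(M)\le CL,\qquad \ip{h,L^{-1}h}\le C\eta\|h\|_2^2+C\eta^2N^{-\eps}\|h\|_1^2\quad(h\perp1).
\end{equation}
Since $\widetilde\Omega^{-1}\ge(\eta^{-1}+\Omega_0)^{-1}\ge\eta-\eta^2\Omega_0$, we also have $L\ge(1-\Psi^{1/3})/\eta-\Omega_0$ on $1^\perp$. Inserting this into $T=(T1)-L$ yields, for real $f$,
\begin{equation}\label{e:T}
\ip{f,Tf}\le C\Big(1+\frac{\Psi^{1/3}}\eta\Big)\|f\|_2^2+CN^{-\eps}\|f\|_1^2+\frac1{N\eta}\Big(\int f\Big)^2 .
\end{equation}

\emph{Step 1: The bound on $\Omega$.} Let $f\perp1$ be real, and put $\mathcal E=\ip{f,Lf}$ and $c_w=(f-f(w))G_w$. Then $\int\|c_w\|_2^2\,d\nu(w)=2\mathcal E$.

We start with the jumps. Applying \eqref{e:res} to $h=\Pi(G_wh')$ with $\|h'\|_2=1$ gives $\|fG_w\|_2^2\le C\eta\mathcal E$ by duality. Hence $\|[\nabla_wG,f]\|_\HS^2\le C\kappa^2\mathcal E$, and so
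\begin{equation}\label{e:jump}
L(\nabla_wG)\le C\kappa^2L,\qquad \pm\nabla_wL\le C\kappa L.
\end{equation}

For the drift, expanding the square gives
\[
\frac12\iint T_{xw}T_{wy}(f(x)-f(y))^2\,d\nu(x)d\nu(y)=(T1)(w)\|c_w\|_2^2-(Lf)(w)^2 .
\]
Also, $[GbG,f]=Gb[G,f]+[G,f]bG$. Using \eqref{e:ito} and $L\le C/\eta$, we obtain in the sense of quadratic forms
\begin{equation}\label{e:driftL}
\cG L=\frac2\eta L-L^2+O\Big(\frac\vartheta\eta\Big)L,\qquad \kappa^{-2}\int L(\nabla_wG)\,d\nu(w)\le\frac C\eta L.
\end{equation}

For the variance, write $(\nabla_wL)f=-2\Re(\kappa_wh_w)+L(\nabla_wG)f$, where
\[
h_w=c_w\cdot\overline GG_w-G_w\cdot\overline Gc_w\perp1,\qquad \overline GG_w=\eta^{-1}\Im G_w.
\]
We have $\|h_w\|_1\le C\eta^{-3/2}\|c_w\|_2$. Outside $\cN$, the entries of $G$ are $O(\vartheta)$. So (d) and \eqref{e:res} give
\[
\int\|c_w\cdot\Im G_w\|_2^2\,d\nu(w)\le C\vartheta^2\mathcal E+C\iint_\cN(f(x)-f(w))^2\le C\vartheta\mathcal E .
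\]
Together with \eqref{e:gain} and \eqref{e:res}, this shows $\int\ip{h_w,L^{-1}h_w}\,d\nu(w)\le C\vartheta\mathcal E/\eta$. By \eqref{e:jump}, the remaining term satisfies $L(\nabla_wG)L^{-1}L(\nabla_wG)\le C\kappa^2L(\nabla_wG)$. With \eqref{e:driftL}, we find that $Z_w=L^{-1/2}(\nabla_wL)L^{-1/2}$ satisfies
\[
\|Z_w\|\le C\kappa,\qquad \kappa^{-2}\int Z_w^2\,d\nu(w)\le C\vartheta/\eta .
\]

Now $\nabla_w\Omega=\Omega^{1/2}((1+Z_w)^{-1}-1)\Omega^{1/2}$. By \eqref{e:ito} and \eqref{e:driftL},
\[
\cG\Omega=\eta^{-2}+O(\vartheta/\eta)\Omega,
\]
and $\eta^{-2}$ is the derivative of $\widetilde\Omega$. Conjugate by $\widetilde\Omega_{s_1}^{-1/2}$ and use $\Omega_s\le2\widetilde\Omega_{s_1}$. The integrated drift error is then $\prec\vartheta_{s_1}$, and by Freedman's inequality the martingale part is $\prec\vartheta_{s_1}^{1/2}$. As $\vartheta^{1/2}\le\Psi^{0.49}$, the first bound improves.

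\emph{Step 2: The bound on $T^+$.} By \eqref{e:flow} and Schur's test, $\|\cG T^+-(T^+)^2\|\le C\vartheta/\eta^2$. The jumps are given by
\[
(\nabla_wT^+)f=-2\kappa_wG_w\cdot G(G_wf)+\kappa_w^2\,(T^+f)(w)\,G_w\cdot G_w .
\]
They are symmetric and have norm at most $C\kappa/\eta$. By \eqref{e:gain},
\[
\kappa^{-2}\int\|(\nabla_wT^+)f\|_2^2\,d\nu(w)\le C\vartheta\eta^{-3}\|f\|_2^2 .
\]
So the martingale part is $\prec\vartheta^{1/2}/\eta$. The derivative of $\widetilde T$ is $\widetilde T^2$, and
\[
\|(T^+)^2-\widetilde T^2\|\le2\|T^+-\widetilde T\|+\Psi^{2/3}/\eta^2 .
\]
Gronwall's inequality gives $\|T^+-\widetilde T\|\prec\vartheta^{1/2}/\eta$.

\emph{Step 3: Fourth moments.} Let $\psi=Ga$, $Q=\|\psi\|_4^4$ and $Q_*=(\Psi^2/\eta)_{s_1}$. Then $\nabla_w\psi=-\kappa_w\psi(w)G_w$, and $\|\nabla_w\psi\|_4^4\le C\kappa^4/\eta\le Q_*$. For $p\ge2$, Taylor's formula in \eqref{e:ito} gives
\[
\cG(Q+Q_*)^p\le C_p(Q+Q_*)^{p-1}\Big(Q^{3/4}\|Gb\psi\|_4+\ip{|\psi|^2,T|\psi|^2}+\kappa^2Q/\eta\Big).
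\]
Here $\|Gb\psi\|_4\le C\vartheta\eta^{-5/4}\le C\vartheta\Psi^{-1/2}\eta^{-1}Q_*^{1/4}$. By \eqref{e:T}, the middle term is at most $C(1+\Psi^{1/3}/\eta)Q+C\Psi^2/\eta^2$. Hence
\[
\cG(Q+Q_*)^p\le C_p\Big(1+\frac{\Psi^{1/3}}\eta+\frac{\eta_{s_1}}{\eta^2}\Big)(Q+Q_*)^p .
\]
The coefficient has bounded integral over $[0,s_1]$, and initially $Q\le CQ_*$. The maximal inequality for nonnegative supermartingales, with $p$ arbitrary, gives $\sup Q\prec Q_*$.

\emph{Step 4: Entries.} The martingale part of $\ip{a,Ga'}$ has jumps $O(\kappa)$ and variance rate at most $C\|Ga\|_4^2\|Ga'\|_4^2$. It is therefore $\prec N^\alpha\Psi$. On the diagonal, $\cG g=T^+(g-m)+O(\kappa/\eta)$. Interpolating between $L^2$ and $L^\infty$ gives
\[
\|T^+\|_{p\to p}\le C\eta^{-1}(\eta+\Psi^{1/3})^{2/p},
\]
whose time integral is at most $C_p$. We apply Gronwall's inequality in $L^p$. Passing between $L^p$ and $L^\infty$ costs a factor $N^{C/p}$, so $\|g-m\|_\infty\prec N^\alpha\Psi$. Since $|\ip{a,GbGa'}|\le C\|b\|_\infty/\eta$, it follows that $\ip{a,(G-M)a'}\prec N^\alpha\Psi$. This closes the bootstrap.

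\emph{Step 5: Conclusion.} The bounds on the entries follow because $\alpha$ is arbitrary. The bound on $F\circ F=\frac12(T-\Re T^+)\ge0$ follows from \eqref{e:boot} and \eqref{e:T}.

Finally, $\|H_{s_*}\|\le N^C$ with high probability. So $(|H_{s_*}|+\eta)^{-1}$ is at most a constant times the sum of $\Im(H_{s_*}-iy)^{-1}$ over $O(\log N)$ dyadic values $y\ge\eta$. The terms with $y\le1$ have bounded diagonal. For $1\le y\le N^\alpha$, use $\Im(H_{s_*}-iy)^{-1}\le y\Im(H_{s_*}-i)^{-1}$. For $y\ge N^\alpha$, take $A=(|D|+y)^{-1}$. Then $\|V_{s_*}\|_A\le1/2$ with high probability by \eqref{e:rel}, and a Neumann series bounds the diagonal by $CA_{xx}\le C\log N$.
\end{proof}

\subsection{Fourth moments of eigenvectors}

Define the deterministic symmetric tensor
\[
\cA(f_1,f_2,f_3,f_4)=N\int f_1f_2f_3f_4-\ip{f_1,f_2}\ip{f_3,f_4}-\ip{f_1,f_3}\ip{f_2,f_4}-\ip{f_1,f_4}\ip{f_2,f_3}.
\]
It measures the deviation from Wick's formula at a random point. For a real orthonormal eigenbasis $(u_i)$ of $H_s$ with eigenvalues $(h_i)$, write $\cA_{ijkl}=\cA(u_i,u_j,u_k,u_l)$.

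\begin{proposition}[Wick's formula]\label{p:wick}
Let $\delta>0$ and $N^{-1+\delta}\le\eta'\le N^{-1+\eps/8}$. At any time $s_*\in[7/8,1]$,
\[
\sum_{|h_i|,|h_j|,|h_k|,|h_l|\le\eta'}\cA_{ijkl}^2\prec N\eta'\cdot N^{-\eps/56}.
\]
\end{proposition}

The gain $N^{-\eps/56}$ does not deteriorate as the window shrinks. We obtain it by following a weighted norm of $\cA$ in which only one index is confined to the small window. Weighted norms of matrices are followed along characteristics in \cite{CEH23}.

\begin{proof}
Put $\eta=N^{-1+\eps/8}$ and $s_0=s_*-N^{-1+\eps/2}$. For $s\in[s_0,s_*]$, let $\eta_s=\eta+s_*-s$ and $\eta'_s=\eta'+s_*-s$. Let $G^r$ be the resolvent along the characteristic ending at $i2^r\eta'$, and set $F^r=\Im G^r$. Here $0\le r\le C\log N$, with $C$ so large that the last scale exceeds $\|H_s\|$ with high probability. Define
\[
Y'=\sum_rF^r,\qquad Y=\sum_{r:\,2^r\eta'\ge\eta}F^r,\qquad \Phi=\ip{\cA,(Y'\otimes Y\otimes Y\otimes Y)\cA}.
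\]
The estimates in Steps 1 and 2 hold with high probability at each fixed $s$, by Proposition \ref{p:local}.

\emph{Step 1: The weights.} We have
\[
c(|H_s|+\eta_s)^{-1}\le Y\le C\log N\,(|H_s|+\eta_s)^{-1},\qquad \max_xY_{xx}\prec1,
\]
and $|G^r|\le CY$ for each $r$ occurring in $Y$. The same holds for $Y'$ with $\eta'_s$. It therefore suffices to prove that $\Phi\prec\Phi_*:=\eta^{-4}(N\eta)^{6/7}$ at time $s_*$, since the sum in the proposition is at most $C\eta'\eta^3\Phi$.

Let $F^r$ and $F^{r'}$ have spectral parameters with imaginary parts $y\le y'$. Then $\|F^r\circ F^{r'}\|\prec1/y'$ and $F^r\le(y'/y)F^{r'}$. If $y'\le1$, the Schur product theorem and Proposition \ref{p:local} give
\[
\|\Pi(F^r\circ F^{r'})\Pi\|\prec\min\Big(\frac{\Psi(y')^{1/3}+N^{1-\eps}y'}y,\frac1{y'}\Big)\le\frac{\Psi(y')^{1/3}}y+\sqrt{\frac{N^{1-\eps}}y}.
\]
Writing $\theta(Y_1,Y_2)=\|\Pi(Y_1\circ Y_2)\Pi\|$, we conclude that
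\begin{equation}\label{e:theta}
\theta(Y,Y)\prec\frac{(N\eta)^{-1/6}}{\eta_s},\qquad \theta(Y',Y)\prec\frac{(N\eta)^{-1/6}}{\eta_s'},\qquad \theta(Y',Y')\prec\frac{(N\eta')^{-1/6}}{\eta_s'} .
\end{equation}

Let $Y_1,Y_2\in\{Y,Y'\}$, and let $B_1,B_2$ be real or imaginary parts of resolvents occurring in $Y_1,Y_2$. For every real operator $P$,
\begin{equation}\label{e:diag}
\int(B_1PB_2)_{ww}^2\,d\nu(w)\le C\theta(Y_1,Y_2)\|Y_1^{1/2}PY_2^{1/2}\|_\HS^2+\frac1N\big(\tr PB_1B_2\big)^2 .
\end{equation}
The last term accounts for the mean of the diagonal. To bound the rest, test the diagonal against $f\perp1$, and use the Cauchy--Schwarz inequality and $\|Y_2^{1/2}fY_1^{1/2}\|_\HS^2=\ip{f,(Y_1\circ Y_2)f}$.

Suppose that $Y_2=Y$, and let $f_{12}$ be the centered diagonal of $B_1B_2$. Then
\begin{equation}\label{e:f}
\|f_{12}\|_\infty^2\prec(N\eta_s^3)^{-1}\quad\text{if }Y_1=Y,\qquad \|f_{12}\|_\infty^2\prec(N\eta_s'\eta_s^2)^{-1}\quad\text{if }Y_1=Y'.
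\end{equation}
Indeed, $B_1B_2$ is a combination of products of resolvents at points $z_1,z_2$ with $|\Im z_2|\ge\eta_s$. If one imaginary part exceeds $1/2$ in modulus, the diagonal is $\prec1$, which suffices. Otherwise we use the local law. It is combined with the resolvent identity if $|z_1-z_2|\ge\eta_s/4$, and with Cauchy's formula on $|z-z_2|=\eta_s/2$ if not.

\emph{Step 2: Drift and variance of $\Phi$.} By \eqref{e:flow}, $\pm\cG F^r\le\|b^r\|_\infty F^r/y$, where $y$ is the imaginary part of the spectral parameter. We have $\|b^r\|_\infty\prec\Psi(y)$ for $y\le1$, and $\|b^r\|_\infty\prec1$ always. The first term in \eqref{e:ito} is thus at most $N^{-c}\Phi/\eta'_s$.

For a weight $Y_1$, let $E_{1,w}=\sum_{B_1}(B_1e_w)(B_1e_w)^\top$, where the sum has $O(\log N)$ terms. Then $\pm\nabla_wY_1\le2\kappa E_{1,w}$ and $E_{1,w}\le C\log N\,(Y_1)_{ww}Y_1$. In particular, $\pm\nabla_wY_1\le Y_1/10$. Such two-sided bounds are preserved under tensor products. So the second term in \eqref{e:ito} is bounded by a constant times the sum of
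\[
\int\ip{\cA,(E_{1,w}\otimes E_{2,w}\otimes Y_3\otimes Y_4)\cA}\,d\nu(w)=\sum_{B_1,B_2}\sum_{k,l}y_{3,k}\,y_{4,l}\int(B_1P^{kl}B_2)_{ww}^2\,d\nu(w)
\]
over $(Y_1,\dots,Y_4)=(Y,Y,Y',Y)$ and $(Y',Y,Y,Y)$. Here $P^{kl}$ is the operator $\cA(\cdot,\cdot,u_k,u_l)$, and $y_{3,k},y_{4,l}$ are the eigenvalues of $Y_3,Y_4$.

We apply \eqref{e:diag}. Its first term contributes $\prec\theta(Y_1,Y_2)\Phi$. For the second, the definition of $\cA$ gives the cancellation
\[
\tr P^{kl}B_1B_2=N\ip{u_k,f_{12}u_l}-2\ip{u_k,B_1B_2u_l}.
\]
By \eqref{e:theta}, \eqref{e:f} and $\tr Y'\prec N$, each pair $B_1,B_2$ contributes in both cases at most
\[
2N^2\theta(Y_3,Y_4)\|f_{12}\|_\infty^2+\frac8N\tr(Y_3Y_4B_1^2B_2^2)\prec\frac{\eta^{-4}(N\eta)^{5/6}}{\eta_s'} .
\]
Altogether, $\cG\Phi\le N^{-c}(\Phi+\Phi_*)/\eta_s'$ for some $c>0$.

Next, $|\nabla_w\Phi|\le\Phi$, and $|\nabla_w\Phi|$ is at most $C\kappa$ times a sum of four terms $\tr(E_{1,w}P)$, one for each slot. Here $P\ge0$ is obtained by contracting $\cA\otimes\cA$ with the other three weights, so that $\tr Y_1P=\Phi$. By \eqref{e:diag} with $B_1=B_2$,
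\[
\kappa^{-2}\int(\nabla_w\Phi)^2\,d\nu(w)\prec\Big(\theta(Y',Y')+\frac1{N\eta_s'^2}\Big)\Phi^2\prec\frac{N^{-\delta/6}}{\eta'_s}\Phi^2 .
\]

\emph{Step 3: Integration.} On the exceptional events, $\Phi$, its derivative and its jumps are deterministically bounded by $N^C$. For every $p\ge2$, \eqref{e:ito} therefore gives
\[
\frac d{ds}\E(\Phi+\Phi_*)^p\le\frac{C_pN^{-c}}{\eta'_s}\,\E(\Phi+\Phi_*)^p+1 .
\]
The coefficient has integral $o(1)$. At time $s_0$, we have $\tr Y'^2\prec N^{2-\eps/2}$ and hence
\[
\Phi\le2N^2\iint (Y'_{xy})^4+18(\tr Y'^2)^2\prec N^{4-\eps/2}=\eta^{-4}.
\]
Gronwall's and Markov's inequalities give $\Phi\prec\Phi_*$ at time $s_*$.
\end{proof}

\section{Proof of universality}\label{s:univ}

\subsection{Three tools}

The first tool is a contraction inequality in the spirit of \cite[Section 6.2]{SW26}.

\begin{lemma}[Contraction]\label{l:con}
Let $B,V$ be real symmetric, $A=(|B|+\eta)^{-1}$ and $\|V\|_A\le1/2$. If $u$ is a unit eigenvector of $B+V$ with eigenvalue in $[-\eta,\eta]$, then $\ip{u,|B|u}\le3\eta$.
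\end{lemma}

\begin{proof}
Testing the eigenvalue equation against $\operatorname{sgn}(B)u$ gives $\ip{u,|B|u}\le\eta+\frac12\ip{u,(|B|+\eta)u}$.
\end{proof}

The second is Yurinskii's coupling \cite[Chapter 10]{Pol02}. Consider a sum of independent centered vectors in $\mathbb R^p$ whose third absolute moments add up to $\beta$. For $a>0$, it can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $3a$ with probability at most $CB(1+|\log B|)$, where $B=\beta p/a^3$.

The third is a special case of \cite[Theorem 2.2]{LSY19}. Let $Z$ be a $J\times J$ GOE matrix with off-diagonal variance one.

\begin{theorem}[Landon, Sosoe and Yau]\label{t:lsy}
Let $B$ be a deterministic diagonal $J\times J$ matrix with $\|B\|\le1$. Suppose that $m_B(z)=J^{-1}\tr(B-z)^{-1}$ satisfies $c\le\Im m_B(z)\le C$ for $|\Re z|\le J^{-0.1}$ and $J^{-0.99}\le\Im z\le10$. Let $\sigma\asymp J^{-59/60}$ and $|E|\le J^{-0.1}/2$. Let $m_{\rm fc}$ be the Stieltjes transform solving $m_{\rm fc}(z)=m_B(z+\sigma m_{\rm fc}(z))$. Then the correlation functions of the eigenvalues of
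\[
\pi^{-1}J\,\Im m_{\rm fc}(E+i0)\,\big(B+\sqrt{\sigma/J}\,Z-E\big)
\]
converge vaguely to those of $\mathrm{Sine}_1$ as $J\to\infty$.
\end{theorem}

Since $\mathrm{Sine}_1$ is determined by its correlation functions, the eigenvalue process also converges in distribution.

\subsection{Proof of Theorem \ref{t:univ}}

Set
\[
\delta=10^{-4}\eps,\quad n'=\lfloor nN^{-1+\delta}\rfloor\ge N^{2\eps},\quad \tau=n'/n,\quad \eta_1=N^{-1+2\delta},\quad \eta_2=N^{-1+60\delta}.
\]
Write $H=H^0+V$ with $V=\sum_{i\le n'}\xi_i$. We condition on $H^0$ and assume that it satisfies the conclusions of Propositions \ref{p:local} and \ref{p:wick}, with $s_*=1-\tau$ and $\eta'=\eta_2$.

Let $I$ be the spectral subspace of $H^0$ for $[-\eta_2,\eta_2]$, let $J=\dim I$, and write $B_I$ for the compression of an operator $B$ to $I$. The local law gives $J\le3N\eta_2$. Let $R$ be the reduced resolvent, equal to $(H^0)^{-1}$ on $I^\perp$ and to zero on $I$. Put $\bar R=N^{-1}\tr R\prec1$ and $A=(|H^0|+\eta_1)^{-1}$.

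\emph{Step 1: Reduction to the window.} By \eqref{e:rel} and $|R|\le2A$,
\[
\|V\|_A\prec N^{-\delta/2},\qquad \|V\|_{|R|}\prec N^{-29\delta}.
\]
So the compression of $H-y$ to $I^\perp$ is invertible for all $|y|\le\eta_1$, by a Neumann series. The corresponding Schur complement is
\begin{equation}\label{e:schur}
H^0_I+V_I-(VRV)_I-y,
\end{equation}
up to an error whose $A$-norm is $\prec N^{-29\delta}$, uniformly in $y$.

\emph{Step 2: The quadratic term is a shift.} The terms $\xi_iR\xi_j$ with $i\ne j$ form a degenerate $U$-statistic. Thus
\[
\E\Big\|\sum_{i\ne j}A^{1/2}\xi_iR\xi_jA^{1/2}\Big\|_\HS^2\le2\tau^2\max_xA_{xx}^2\,\tr R^2\prec N^{-58\delta}.
\]
Using $\kappa^2\sum_ie_{X_i}e_{X_i}^\top=\tau+\kappa V$, we find
\[
\sum_i\xi_iR\xi_i=\tau\bar R+\kappa^2\sum_i(R_{X_iX_i}-\bar R)e_{X_i}e_{X_i}^\top+\kappa\bar RV-\frac\kappa N(VR+RV)-\frac\tau NR .
\]
The last three terms have $A$-norm $\prec N^{-29\delta}$. The expected $A$-norm of the second is $\prec N^\delta\,\E|R_{X_1X_1}-\bar R|$.

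To bound this, let $G=(H^0-i\eta_2)^{-1}$ and $F=\Im G$. Then $R=\Re G+F^{1/2}PF^{1/2}$, where $P$ is a function of $H^0$ with $P^2\le2\eta_2F$. In particular, $\|P\|_\HS^2\le CN\eta_2$. As in \eqref{e:diag}, the centered diagonal of $F^{1/2}PF^{1/2}$ has squared $L^2(\nu)$-norm at most
\[
\|\Pi(F\circ F)\Pi\|\,\|P\|_\HS^2\prec N^{1-10\delta}.
\]
The local law handles $\Re G$, so $\E|R_{X_1X_1}-\bar R|\prec N^{-5\delta}$. We conclude that $\|VRV-\tau\bar R\|_A=o_{\mathbb P}(N^{-3\delta})$.

\emph{Step 3: The linear term is a GOE matrix.} In the eigenbasis $(u_a)$ of $H_I^0$,
\[
V_I=\sqrt{\frac\tau N}\,\frac1{\sqrt{n'}}\sum_{i\le n'}\chi_i,\qquad (\chi_i)_{ab}=Nu_a(X_i)u_b(X_i)-\delta_{ab}.
\]
The local law gives $\|\chi_i\|_\HS\le CN^{60\delta}$. Moreover,
\[
\E(\chi_i)_{ab}(\chi_i)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}+\cA_{abcd}.
\]
Yurinskii's coupling with $a=N^{-2\delta}$ applies, since $B\le CN^{306\delta-\eps}\to0$. It yields a Gaussian symmetric matrix with covariance operator $2+\cA$, while $Z$ has covariance operator $2$. These can be coupled with mean squared distance
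\[
\|(2+\cA)^{1/2}-2^{1/2}\|_\HS^2\le\sum_{a,b,c,d}\cA_{abcd}^2\prec N^{60\delta-\eps/56}\le N^{-100\delta},
\]
by Proposition \ref{p:wick}. Hence $\|V_I-\sqrt{\tau/N}Z\|_A=o_{\mathbb P}(N^{-3\delta})$.

\emph{Step 4: Comparison of eigenvalues.} Define
\[
B(u)=H^0_I+\sqrt{\tau/N}\,Z-\tau\bar R+uA_I^{-1},\qquad |u|\le u_0=N^{-3\delta}.
\]
With probability $1-o(1)$, the Schur complement lies between $B(-u_0)-y$ and $B(u_0)-y$ for all $|y|\le\eta_1$, and $\|B(u)-H_I^0\|_A\le1/2$. By Lemma \ref{l:con}, the eigenvalues of $B(u)$ move with speed at most $4\eta_1$ while they lie in $[-\eta_1,\eta_1]$.

The number of eigenvalues of $H$ below $y$ equals the number of negative eigenvalues of the Schur complement, plus a constant independent of $y$. So on $[-\eta_1/2,\eta_1/2]$, the counting functions of $H$ and $B(0)$ agree up to this constant and a shift of the argument by at most $4N^{-1-\delta}$. It remains to show that the eigenvalue process of $NB(0)/\pi$ converges to $\mathrm{Sine}_1$.

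\emph{Step 5: Application of Theorem \ref{t:lsy}.} Take $B=H_I^0/\eta_2$, $\sigma=\tau J/(N\eta_2^2)$ and $E=\tau\bar R/\eta_2$, so that $B(0)=\eta_2(B+\sqrt{\sigma/J}Z-E)$. Let $|\Re z|\le1/2$ and $N^{-59.5\delta}\le\Im z\le1$. The eigenvalues outside the window contribute at most $C\Im z\,\tr F$ to $\Im\tr(H^0-\eta_2z)^{-1}$. Thus the local law gives
\begin{equation}\label{e:mB}
\Im m_B(z)=\frac{N\eta_2}J\big(1+o(1)+O(\Im z)\big).
\end{equation}
Taking $\Im z$ to be a small constant shows that $J\asymp N^{60\delta}$, and so $\sigma\asymp J^{-59/60}$. The hypothesis on $m_B$ follows from \eqref{e:mB} for small $\Im z$, and from $\|B\|\le1$ otherwise.

Let $\omega=E+\sigma m_{\rm fc}(E+i0)$. Taking imaginary parts in the equation for $m_{\rm fc}$ gives $J^{-1}\tr|B-\omega|^{-2}\le1/\sigma$, and hence $|\omega-E|\le\sqrt\sigma$. If $\Im\omega<J^{-0.99}$, then \eqref{e:mB} would bound the same normalized trace from below by $cJ^{0.99}$, a contradiction. So \eqref{e:mB} applies at $\omega$ and gives $J\Im m_{\rm fc}(E+i0)=N\eta_2(1+o(1))$. Theorem \ref{t:lsy} completes the proof. \qed

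\section{Proof of the deterministic bounds}\label{s:det}

\subsection{Comparison with Euclidean space}

Let $\Re\omega$ lie in a compact subset of $(0,1)$ and $c\kappa\le\beta=\Im\omega\le c_0$, with $c_0$ small. Define $q$ by $q^2=-\log\omega$ and $\Re q>0$, so that $\Re q\asymp1$ and $-\Im q\asymp\beta$. Let $\Delta_0\ge0$ and $p^0_s$ be the Laplacian and the heat kernel on $\mathbb R^d$. Consider the radial function
\[
\cF=(e^{-\Delta_0}-\omega)^{-1}p_1^0.
\]
Its Fourier transform is $(1-e^u)^{-1}$ with $u=|\xi|^2-q^2$. This differs from $-e^{-u}/u=-1/u+\int_0^1e^{-su}ds$ by a Schwartz function of $\xi$ that depends smoothly on $q$.

Let $\Gamma_q$ be the decaying fundamental solution of $\Delta_0-q^2$, a multiple of $|x|^{1-d/2}H^{(2)}_{d/2-1}(q|x|)$. Up to a Schwartz function, $\cF$ equals
\[
-e^{q^2}p_1^0*\Gamma_q=-\Gamma_q+\int_0^1e^{sq^2}p^0_s\,ds .
\]
The left-hand form shows that $\cF$ is uniformly bounded and that $\cF(0)$ is Lipschitz in $\omega$ up to the real axis. By the Sokhotski--Plemelj formula,
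\begin{equation}\label{e:F0}
\Im\cF(0)=\pi\lambda t^{d/2}W_t(\lambda)\qquad\text{at }\omega=\lambda+i0 .
\end{equation}
The right-hand form and the asymptotics of Hankel functions give, for $|x|\ge1$ and every $p$,
\begin{equation}\label{e:far}
\cF(x)=c_q|x|^{-(d-1)/2}e^{-iq|x|}\big(1+O(|x|^{-1})\big)+O(|x|^{-p}),\qquad |c_q|\asymp1 .
\end{equation}
The gradient of $\cF$ obeys the same upper bound. Put $\cF_t(x)=t^{-d/2}\cF(x/\sqrt t)$.

\begin{lemma}[Parametrix]\label{l:par}
Let $r_y=(\Sigma-\omega)^{-1}k'(\cdot,y)$. Uniformly in $y$ and $\omega$,
\[
\|r_y-\cF_t(\rho(\cdot,y))\|_\infty\le C\ell^2t^{-d/2},\qquad \|r_y-\cF_t(\rho(\cdot,y))\|_{L^2(\mathrm{vol})}\le C\ell^2t^{-d/4}\beta^{-1/2}.
\]
\end{lemma}

\begin{proof}
We use the first term of Hadamard's parametrix. Norms refer to the volume measure, and $\Sigma$ acts on all of $L^2(\cM)$. Let $v$ be the volume density in normal coordinates at $y$. Let $\chi$ be a fixed cutoff that equals one near zero and is supported below the injectivity radius. For radial $f$, set $Uf=\chi(\rho)v^{-1/2}f(\rho)$ with $\rho=\rho(\cdot,y)$. In polar coordinates the first-order terms cancel, so that
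\[
\Delta Uf-U\Delta_0f=\chi\,(\Delta v^{-1/2})f+\text{terms containing derivatives of }\chi .
\]
For $f=e^{-s\Delta_0}\cF_t$ with $s\le t$, the last terms are smaller than any power of $t$. This follows from \eqref{e:far} and $\sqrt t/\beta\le C\ell\le Cn^{-\eps_0}$.

Set $a_\infty=t^{-d/2}$ and $a_2=t^{-d/4}\beta^{-1/2}$. For $p\in\{2,\infty\}$ we have $\|\cF_t\|_p\le Ca_p$, and Duhamel's formula gives
\[
\|e^{-t\Delta}U\cF_t-Ue^{-t\Delta_0}\cF_t\|_p\le Cta_p .
\]
Both $k'$ and the heat kernel satisfy \eqref{e:ker}, and $|\chi v^{-1/2}-1|\le C\rho^2$. Hence $\|\Sigma-e^{-t\Delta}\|_{p\to p}\le Ct$ and $\|k'(\cdot,y)-Up_t^0\|_p\le Cta_p$. Since $(e^{-t\Delta_0}-\omega)\cF_t=p^0_t$, the error $e=r_y-U\cF_t$ satisfies $\|(\Sigma-\omega)e\|_p\le Cta_p$.

It follows that $\|e\|_2\le Cta_2/\beta$. Using $\|\Sigma\|_{2\to\infty}\le Ct^{-d/4}$, we then get $\|e\|_\infty\le Ct\beta^{-3/2}a_\infty$. Finally, \eqref{e:far} gives $\|U\cF_t-\cF_t(\rho)\|_p\le C\|\rho^2\cF_t(\rho)\|_p\le Ct\beta^{-2}a_p$. All these errors are at most $C\ell^2a_p$.
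\end{proof}

\subsection{Proof of Proposition \ref{p:det}}

Take $\eps=\eps_0/(5d)$. The polynomial bounds in Definition \ref{d:adm} follow from Section \ref{s:trick}. For $0\le u\le C$,
\[
\frac u{|u-\lambda|+\kappa u}\le Cu+C\sum_{\beta\in[\kappa,c_0]\text{ dyadic}}\Im\frac u{u-\lambda-i\beta}.
\]
We apply this to $\Sigma$ and use $|r_x(x)|\le Ct^{-d/2}$ and $\kappa/N\asymp t^{d/2}$. This gives $((|D|+1)^{-1})_{xx}\le C\log N$.

Now let $\zeta$ be as in Definition \ref{d:adm} and $\omega=\lambda/(1-\kappa\zeta)$, so that $\beta\asymp\kappa$. Then
\[
M_{xy}=\frac{\kappa\,r_y(x)}{N(1-\kappa\zeta)}.
\]
Define the symmetric kernel $\widetilde M$ on $\cM$ by replacing $r_y(x)$ with $\cF_t(\rho(x,y))$. Lemma \ref{l:par} gives
\begin{equation}\label{e:MM}
|M_{xy}-\widetilde M_{xy}|\le C\ell^2,\qquad \|M_y-\widetilde M_y\|_{L^2(\nu)}\le C\ell^2 .
\end{equation}

\emph{Condition (a).} Let $m$ be the value of $\kappa\cF_t(0)/N$ at $\omega=\lambda+i0$. By \eqref{e:par} and \eqref{e:F0}, $\Im m=1$. By \eqref{e:MM}, $|M_{xy}|\le C$ and $|M_{xx}-m|\le C(\kappa+\ell^2)$.

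\emph{Condition (b).} By \eqref{e:MM} and Schur's test, it suffices to consider $\widetilde M\circ\widetilde M$. By \eqref{e:far}, its kernel with respect to the volume has leading term
\[
c'\ell^{-d}(\rho/\ell)^{-(d-1)}e^{-c''\rho/\ell}e^{-i\mu\rho/\ell},\qquad |c'|\asymp c''\asymp1,\quad \mu=2\Re q/\kappa\to\infty .
\]
Fix a small $a>0$, and cut the kernel off smoothly to $a\le\rho/\ell\le1/a$. By Schur's test, the discarded part and the lower order terms have norm at most $Ca+o(1)$.

Rescale the metric by $\ell^{-2}$, and use a partition of unity with bounded overlap and patches of small fixed size. In normal coordinates, the phase converges smoothly and uniformly to $|x-y|$ on the remaining region. Since $d\ge2$, on each pair of patches some mixed derivative $\partial_{x_i}\partial_{y_j}$ of the phase is bounded away from zero. H\"ormander's estimate \cite[Chapter IX, \S1]{Ste93} bounds a one-dimensional oscillatory integral operator with such a phase and a smooth compactly supported amplitude by $C\mu^{-1/2}$. Applying it with the other variables frozen, we get $\|M\circ M\|\le Ca+C_a\mu^{-1/2}+o(1)\le1/2$.

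\emph{A form inequality.} We claim that
\begin{equation}\label{e:form}
\ip{f,L(M)f}\ge c\ip{f,(1-e^{-\ell^2\Delta})f}.
\end{equation}
We may assume $f\perp1$, and we compute with the volume measure. By \eqref{e:far}, $N|\widetilde M_{xy}|^2\ge c\ell^{-d}$ for $\ell\le\rho\le4\ell$. For two points within distance $\ell$, the set of points whose distance from both lies in this range has volume at least $c\ell^d$. So \eqref{e:MM} gives
\[
\ip{f,L(M)f}\ge c\,\mathcal E_\ell-C\ell^4\|f\|_2^2,\qquad \mathcal E_\ell=\ell^{-d}\iint_{\rho\le\ell}(f(x)-f(y))^2\,dx\,dy .
\]
Let $f_\ell$ be a smooth local average of $f$ over balls of radius $\ell$. Then $\|f-f_\ell\|_2^2+\ell^2\|\operatorname{grad}f_\ell\|_2^2\le C\mathcal E_\ell$. Since $1-e^{-\ell^2\Delta}$ is bounded by both $1$ and $\ell^2\Delta$, we get $C\mathcal E_\ell\ge\ip{f,(1-e^{-\ell^2\Delta})f}\ge c\ell^2\|f\|_2^2$. This absorbs the error term and proves \eqref{e:form}.

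\emph{Condition (c).} The heat kernel of $\cM$ satisfies $|p_s-1|\le Cs^{-d/2}e^{-cs}$. By \eqref{e:form} and duality, for $h\perp1$ and with norms again referring to $\nu$,
\[
\ip{h,L(M)^{-1}h}\le C\sum_{j\ge0}\ip{h,e^{-j\ell^2\Delta}h}\le C\|h\|_2^2+\frac{C\log(1/\ell)}{N\ell^d}\|h\|_1^2 .
\]
Since $(N\ell^d)^{-1}\asymp\kappa^{d-1}$ and $d\ge2$, this gives (c).

\emph{Condition (d).} By \eqref{e:far} and \eqref{e:MM}, $\cN\subset\{\rho\le\rho_0\}$ with $\rho_0=\sqrt tN^{3\eps}\le\ell$. Its sections thus have measure at most $CN\rho_0^d\le C\kappa N^{3d\eps}=o(N^{-\eps})$. As $p_{\rho_0^2}\ge c\rho_0^{-d}$ on this set,
\[
\iint_\cN(f(x)-f(y))^2\le CN\rho_0^d\ip{f,(1-e^{-\rho_0^2\Delta})f}\le CN\rho_0^d\ip{f,L(M)f},
\]
where we used \eqref{e:form} in the last step. \qed

\section{Proof of the main result}\label{s:end}

By Proposition \ref{p:det}, the results of Sections \ref{s:prob} and \ref{s:univ} apply to the operator $H$ in \eqref{e:H}. For parts (i) and (ii) of Theorem \ref{t:main}, we may replace $K$ by $K'$.

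\emph{Eigenvalues.} For $|y|\le1$, the multiplicity of $\lambda(1+\kappa y)$ as an eigenvalue of $K'$ equals the dimension of the kernel of
\[
H-y\lambda\Sigma^{-1}=(1+\kappa y)D+\sum_{i\le n}\xi_i-y .
\]
The ordered eigenvalues $h_j(y)$ of this operator are strictly decreasing. For almost every $y$, their slope is $-1+\kappa\ip{u,Du}$, where $u$ is a corresponding unit eigenvector. Apply \eqref{e:rel} and Lemma \ref{l:con} with $\eta=N^{\eps/2}$. With high probability, the slope is $-1+O(N^{-\eps/2})$ whenever $|y|,|h_j(y)|\le1$.

Thus the eigenvalues of $K'$ within $\lambda\kappa/3$ of $\lambda$ are given, with multiplicity, by $\lambda(1+\kappa h_j(1+o(1)))$, where $h_j$ runs through the eigenvalues of $H$ near zero. Since $W_t(\lambda)\lambda\kappa=N/\pi$, Theorem \ref{t:univ} gives (i).

For (ii), we may take $\delta$ small. Proposition \ref{p:local} gives $\Im\tr(H-E-i\eta)^{-1}=N(1+o(1))$ for $|E|\le1$ and $N^{-1+\delta/4}\le\eta\le1$. Integrate this over $E\in[0,y]$ at the smallest $\eta$, where $y\asymp N^{-1+\delta/2}$. The same estimate at dyadic values of $\eta$ bounds the boundary terms by $CN\eta\log N$. Hence $[0,y]$ contains $(1+o(1))Ny/\pi$ eigenvalues of $H$. Taking a union bound over an $n^{-4}$-grid of values $\lambda$ and subdividing $I$ proves (ii).

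\emph{Eigenvectors.} Let $v=\widehat v_j$, and let $\lambda$ be the grid point closest to $\widehat\lambda_j$. Then $r=(K'-\lambda)v$ has Euclidean norm at most $3n^{-4}$. The function $\psi=\Sigma S^*v$ satisfies
\[
\|\psi\|_2^2\le\|\Sigma\|\ip{v,K'v}\le C,\qquad S\psi=\lambda v+r,\qquad H\psi=\kappa^{-1}S^*r .
\]
Take $\eta=N^{-1+\delta/2}$ and $G=(H-i\eta)^{-1}$, so that $\psi=G(H-i\eta)\psi$. For $a\in\cU$, Proposition \ref{p:local} gives
\[
|\ip{a,\psi}|\le\eta\|Ga\|_2\|\psi\|_2+\sqrt n\,\|Ga\|_\infty|r|\le C\sqrt\eta .
\]
For $a=e_{X_i}$, this yields $v(i)^2\le C\kappa^2\eta\le n^{-1+\delta}$. If $a=\varphi$ is the cell average of $N^{-1/2}\phi_l$, then
\[
\ip{\varphi,\psi}=\frac{\lambda_l}{\sqrt n}\sum_iv(i)\phi_l(X_i)+O(n^{-4}).
\]
Since $N^{-1}\asymp nt^d$, this gives the second bound in (iii). There are at most $Ct^{-d/2}$ indices with $\lambda_l\in I_0$, so a union bound over these and the grid completes the proof. \qed

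\end{document}
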